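# Recovery Threshold of AR Latent-variable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many latent variables the sparse plus low-rank estimator of Zorzi and Sepulchre can recover. Consider $m$ manifest variables, $l$ latent variables with gaussian loadings, any fixed autoregressive order $n\ge1$, and a manifest graph of degree less than $d\le m^{1/8}$. The transition from consistency to failure takes place at $m-l\approx(md^2)^{1/3}$. For bounded degree the estimator therefore recovers $m-m^{1/3+o(1)}$ latent variables, whereas its static and frequency-wise versions fail beyond $m-\sqrt m$.

## I. Introduction

In a latent-variable graphical model of a gaussian stationary process, the inverse spectral density of the $m$ manifest variables is a difference $\Sigma-\Lambda$. The support of $\Sigma$ is the manifest graph, and the rank $l$ of $\Lambda$ is the number of latent variables. Zorzi and Sepulchre [1] estimate this sparse plus low-rank (S+L) pair for autoregressive (AR) processes of order $n$. Their convex program extends the static estimator of [2] and the sparse AR estimator of [3].

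We ask how many latent variables this program can recover, and whether the dynamics changes the answer. There is a reason to expect that it does not. The likelihood, the trace penalty and the positivity constraints act frequency by frequency, and the sparsity penalty ignores the diagonal. At one frequency, a parameter count prevents the separation of an unknown diagonal from $\Lambda$ once $m-l<\sqrt m$. This is the complex form of the Ledermann bound [4], [5].

We show that the program goes well beyond this bound. The kernel of $\Lambda$ turns rapidly with the frequency, and a perturbation of order $n$ cannot follow it. As a result, the square root becomes a cube root, already for $n=1$. We also show that the cube root cannot be improved for this program.

The closest earlier results are static. Saunderson et al. [6] identified exact recovery by minimum trace factor analysis with ellipsoid fitting. The recent solution of the ellipsoid fitting conjecture [7]–[9] places that transition at $m-l\sim2\sqrt m$. For time series, [10] studies a frequency-wise S+L estimator of the spectral density. The consistency theorem of [11] concerns a low-rank component whose eigenvectors do not depend on the frequency. To our knowledge, no earlier guarantee for trace minimization covers the range $m-l\ll\sqrt m$.

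Section II states the result. Section III describes the motion of the kernel, and Section IV derives inequalities for compressions onto it. Section V proves the main theorem. The auxiliary proofs are in the Appendix.

### Notation

The symbol $\int$ denotes the normalized integral over $\vartheta\in[-\pi,\pi]$. For a matrix $X$, $\|X\|$ and $\|X\|_F$ are the spectral and Frobenius norms, and $X^\circ$ is the traceless part. For a vector, $\|x\|$ is the Euclidean norm and $|x|_p$ the $\ell_p$-norm.

The space $\mathcal Q_{m,n}$ consists of the pseudo-polynomials $D(\vartheta)=\sum_{|j|\le n}e^{-ij\vartheta}D_j$ with $D_{-j}^T=D_j\in\mathbb R^{m\times m}$. We put
$$\|D\|_2^2=\sum_j\|D_j\|_F^2,\qquad \|D\|_\infty=\max_j\|D_j\|,\qquad |D|_1=\sum_{j,a,b}|(D_j)_{ab}|.$$
For a set $E$ of index pairs, $D^E$ is obtained by setting the entries outside $E$ to zero.

The equal entries $(D_j)_{ab}$ and $(D_{-j})_{ba}$ count as one *coordinate* of $D$. If the coordinates are sorted by decreasing modulus and cut into groups of $t$, the resulting pieces satisfy
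$$\sum_{i\ge2}\|D^{(i)}\|_2\le 2|D|_1/\sqrt t .\tag{1}$$
This splitting, familiar from compressed sensing [12], applies to vectors as well.

Positive constants $c,C$ depend only on $n$ and may change from line to line. We assume throughout that $m$ is large. *The grid* is a set of $m^{10}$ equally spaced frequencies.

## II. Problem Formulation

### A. The S+L Estimator

A *model* is a pair $\Sigma,\Lambda\in\mathcal Q_{m,n}$ with $\Sigma\succ\Lambda\succeq0$. Its manifest spectral density is $\Phi=(\Sigma-\Lambda)^{-1}$. The regularizer of [1] is
$$J_\gamma(\Sigma,\Lambda)=\gamma h(\Sigma)+\int\operatorname{tr}\Lambda,\qquad h(\Sigma)=\sum_{a>b}\max\Big\{|(\Sigma_0)_{ab}|,\;2\max_{j\ne0}|(\Sigma_j)_{ab}|\Big\}.$$
Given the windowed correlogram $\hat\Phi$ of $N$ observations, the estimator minimizes
$$\int\Big(-\log\det(\Sigma'-\Lambda')+\operatorname{tr}\big((\Sigma'-\Lambda')\hat\Phi\big)\Big)+\lambda J_\gamma(\Sigma',\Lambda')\tag{2}$$
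over all models $(\Sigma',\Lambda')$.

**Definition 2.1.** A model is *$\gamma$-recoverable* if it is the unique minimizer of $J_\gamma$ among the models with the same $\Phi$. It is *unreachable* if it has a neighborhood that contains no minimizer of (2), for any data and any $\lambda,\gamma>0$.

**Proposition 2.1.** Let the data come from a fixed $\gamma$-recoverable model. If $\lambda_N\to0$ and $N\lambda_N\to\infty$, then the minimizers of (2) converge to that model in probability.

See Appendix A for the proof. The graph and $l$ are then obtained by thresholding the estimate at any sufficiently small level.

### B. Random Loadings and the Square-root Barrier

From now on,
$$\Lambda=\Delta G^TG\Delta^*,\qquad \Delta=[\,I\;\;e^{i\vartheta}I\;\cdots\;e^{in\vartheta}I\,],$$
where $1\le l<m$ and $G\in\mathbb R^{l\times m(n+1)}$ has independent standard gaussian entries. The following version of the Ledermann count serves as a benchmark.

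**Proposition 2.2.** If $m-l<\sqrt m$, then almost surely there is a continuous, even, real diagonal function $D$ with $\Lambda+D\succeq0$ and $\int\operatorname{tr}D<0$. For $n=0$ it can be taken constant.

The proof is also in Appendix A. Thus, in the static case or without the order constraint, the true model does not minimize the regularizer in this range, however the off-diagonal entries are penalized.

### C. The Cube-root Threshold

**Theorem 2.1.** Fix $n\ge1$. There are $c,C>0$ such that the following holds for $m\ge C$, every integer $1\le d\le m^{1/8}$, and
$$k_0=(md^2)^{1/3}.$$

**(a)** Suppose that $m-l\ge Ck_0\log^2m$, and put $\gamma=m^{-1/3}d^{-1/6}\sqrt{\log m}$. With probability at least $1-1/m$, every model $(\Sigma,\Lambda)$ in which $\Sigma$ has at most $d$ nonzero entries per row is $\gamma$-recoverable.

**(b)** Let $E$ be a symmetric set of index pairs that contains the diagonal, has at most $d$ elements per row, and satisfies $|E|\ge md/2$. Fix the off-diagonal part of $\Sigma$, supported on $E$, subject to the generic condition
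$$|(\Sigma_0)_{ab}|\ne2\max_{j\ne0}|(\Sigma_j)_{ab}|,\qquad (a,b)\in E,\ a\ne b.\tag{3}$$
Suppose that $m-l\le ck_0/\log^5m$. With probability at least $1-1/m$, the model $(\Sigma,\Lambda)$ is unreachable for every choice of the diagonal such that $\Sigma\succ\Lambda$.

In part (a) the graph is unknown to the estimator, and $\Sigma$ may depend on $G$. For $d=1$, the proof of part (b) uses only a diagonal perturbation. Failure for $m-l\le cm^{1/3}/\log^5m$ therefore holds for every $\Sigma$.

**Remark 2.1.** The case $d=1$ also gives the threshold $m^{1/3}$, up to the same logarithms, for minimum trace factor analysis of moving average processes [13]. There the spectral density is $\Lambda$ plus a positive definite diagonal element of $\mathcal Q_{m,n}$. Part (a) excludes every nonzero diagonal $D\in\mathcal Q_{m,n}$ with $\Lambda+D\succeq0$ and $\int\operatorname{tr}D\le0$. The proof of part (b) constructs arbitrarily small ones with negative trace.

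An informal count explains the exponent. The kernel of $\Lambda$ has dimension $k=m-l$ and decorrelates over arcs of length $\sqrt{k/m}$. Each arc supplies about $k^2$ conditions. The total, $k^2\sqrt{m/k}$, matches the number $md$ of sparse parameters at $k=k_0$.

## III. The Kernel of the Low-rank Component

Let $g_1,\dots,g_m$ be independent copies of
$$g(\vartheta)=(n+1)^{-1/2}\sum_{j=0}^ne^{ij\vartheta}\xi_j,$$
where the $\xi_j$ are independent standard gaussian vectors in $\mathbb R^m$. We may write $\Lambda=(n+1)\sum_{a\le l}g_ag_a^*$.

Let $P_k(\vartheta)$ be the orthogonal projector onto $\{g_1(\vartheta),\dots,g_{m-k}(\vartheta)\}^\perp$, and put $R_k=\int P_k$. Both increase with $k$, and $P_{m-l}$ projects onto $\ker\Lambda$. The matrix $R_k$ is real, because $P_k(-\vartheta)=\overline{P_k(\vartheta)}$. Finally, put
$$\rho(t)=\Big|\frac1{n+1}\sum_{j=0}^ne^{ijt}\Big|^2.$$
Since $n\ge1$, we have $ct^2\le1-\rho(t)\le Ct^2$ on $[-\pi,\pi]$.

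**Proposition 3.1.** With probability $1-O(m^{-2})$, the following hold for all $m^{1/4}\le k\le m$.

(i) $P_k(\vartheta)$ has rank $k$ for every $\vartheta$ and is $Cm$-Lipschitz in $\vartheta$.

(ii) For all $\vartheta,\vartheta'$, with $\rho=\rho(\vartheta-\vartheta')$,
$$\Big|\operatorname{tr}\big(P_k(\vartheta)P_k(\vartheta')\big)-\frac{k^2}{\rho k+(1-\rho)m}\Big|\le C\log m.$$

(iii) If $k\ge m^{1/3}\log^2m$, then $\|R_k\|\le C\sqrt{k/m}\,\log m$.

Appendix B contains the proof. Part (iii) says that no fixed vector stays near the kernel for long. The next statement, proved in Appendix C, is a converse.

**Proposition 3.2.** Let $m^{1/4}\le k\le m$ and $m-l\le k/2$. With probability $1-O(m^{-2})$, we have $x^*R_kx\ge c\sqrt{k/m}$ for every $\vartheta$ and every unit vector $x\in\ker\Lambda(\vartheta)$.

## IV. Compression onto a Rotated Kernel

The law of $P_k$ is invariant under conjugation by $SO(m)$. We may therefore condition on a realization satisfying Proposition 3.1 and rotate it independently.

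Accordingly, let $Q(\vartheta)$ be a fixed measurable family of orthogonal projectors in $\mathbb C^m$, of rank $k\ge m^{1/5}$, with $\|\int Q\|\le\kappa\le1$. Let $O$ be Haar distributed on $SO(m)$, and put
$$P=OQO^T,\qquad R=\int P,\qquad \nu=k/\kappa,\qquad \tau=\sqrt{(\log m)/\nu}.$$
Note that $k\le\nu\le m$.

For $B\in\mathcal Q_{m,n}$ and an integer $1\le q\le k$, define
$$T(B)=\frac mk\int\operatorname{tr}(PB)-\int\operatorname{tr}B,\qquad F_q(B)=\frac mk\int\max_S\operatorname{tr}(SB).$$
At each frequency, the maximum is over Hermitian $S$ with
$$S=PSP,\qquad \operatorname{tr}S=0,\qquad \|S\|\le1,\qquad \|S\|_F^2\le q.$$
The functional $T$ is linear and $F_q$ is a seminorm. Both depend only on $B^\circ$. For real $x$ we also put
$$\|x\|_R^2=\frac mk\,x^TRx,\qquad w(B)^2=\frac mk\sum_j\operatorname{tr}(B_jRB_j^T).$$
Thus $w(B)^2$ is the sum of $\|x\|_R^2$ over the rows $x$ of all the $B_j$.

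We use three standard facts.

**(F1)** If $f$ is $L$-Lipschitz on $SO(m)$ for the Frobenius distance, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-cmt^2/L^2}$ [14, Ch. 5].

**(F2)** For unit $x,y\in\mathbb C^m$, traceless $X\in\mathbb C^{m\times m}$ and $u>0$,
$$\mathbb P\Big(m|x^*O^TXOy|>C\big(\sqrt u\|X\|_F+u\|X\|\big)\Big)\le4e^{-u}.$$
This is the Hanson–Wright inequality of [15], which applies to the entries of $O$ by (F1).

**(F3)** For $m\ge5$, the traceless symmetric matrices and the antisymmetric matrices are inequivalent, absolutely irreducible representations of $SO(m)$. Schur's lemma and the orthogonality relations apply to them.

### A. A Fixed Perturbation

**Lemma 4.1.** Fix $B\ne0$, and let $f$ be $T(B)$ or $F_q(B)$, viewed as a function of $O$. If $w,w'$ are the values of $w(B)$ at $O,O'$, then
$$|f(O)-f(O')|\le C\sqrt{m/\nu}\,(w+w')\,\|O-O'\|_F.\tag{4}$$
Moreover,
$$\mathbb P\big(w(B)>2\|B\|_2\big)\le2\exp\big(-c\nu\|B\|_2^2/\|B\|_\infty^2\big)\le 2e^{-c\nu},\tag{5}$$
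and, for $K\ge2$ and $t\ge\tau$,
$$\mathbb P\big(|f-\mathbb Ef|>t\|B\|_2,\ w(B)\le K\|B\|_2\big)\le2e^{-c\nu t^2/K^2}.\tag{6}$$

Call $B$ *$q$-flat* if it is traceless and $q\|B\|_\infty^2\le\|B\|_2^2$.

**Lemma 4.2.** We have $\mathbb ET(B)=0$ and $\mathbb EF_q(B)\le C\sqrt q\|B\|_2$. If $B$ is $q$-flat, then $\mathbb EF_q(B)\ge c\sqrt q\|B\|_2$.

Both lemmas are proved in Appendix D.

### B. All Perturbations

**Lemma 4.3.** Fix $q$. With probability $1-O(m^{-10})$, for all $x\in\mathbb R^m$ and $D\in\mathcal Q_{m,n}$,
$$|T(D)|\le C\tau|D|_1,\tag{7}$$
$$\|x\|_R\le C(\|x\|+\tau|x|_1),\tag{8}$$
$$F_q(D)\le C(\sqrt q\|D\|_2+\tau|D|_1).\tag{9}$$

The key estimate reverses (9) after a low-rank term has been removed.

**Proposition 4.1.** Let $k\ge m^{1/4}$ and $1\le q\le k/(50\log m)$. With probability $1-O(m^{-10})$, every $D\in\mathcal Q_{m,n}$ can be written as $D=A+B+\sigma I$, where $A,B\in\mathcal Q_{m,n}$, $\sigma\in\mathcal Q_{1,n}$, and
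$$\operatorname{rank}A_j\le k,\qquad \|A\|_2\le3\|D\|_2,\qquad \sqrt q\,\|B\|_2\le C\big(F_q(D)+\tau|D|_1\big).\tag{10}$$
For $q=1$ one can take $A=0$, so that
$$\|D^\circ\|_2\le C\big(F_1(D)+\tau|D|_1\big).\tag{11}$$

The proofs are in Appendices E and F.

## V. Proof of Theorem 2.1

### A. Recovery

Let $k=\lceil Lk_0\log^2m\rceil$ and assume $m-l\ge k$. The large constant $L$ is chosen below, and the other constants do not depend on it. Put $P=P_k$, so that $\Lambda P=0$.

By Proposition 3.1, Section IV applies with $\kappa=C\sqrt{k/m}\log m$. This gives
$$\tau\le C(mk)^{-1/4}\log m\le CL^{-1/4}\gamma.$$
Take $q=\lfloor k/(50\log m)\rfloor$. With probability $1-O(m^{-2})$, the bounds (7), (10) and (11) hold. The rest of the argument is deterministic.

Let $E$ be the support of $\Sigma$, which contains the diagonal. Suppose that $(\Sigma+D,\Lambda+D)$ is a model with no larger value of $J_\gamma$. Put
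$$W=D^\circ,\qquad X=|W^E|_1,\qquad F=\frac mk\int\operatorname{tr}(PD).$$
Since $PDP=P(\Lambda+D)P\succeq0$, its trace equals its nuclear norm. Hence $0\le F_1(W)\le F_q(W)\le F$.

The comparison of the two values of $J_\gamma$ gives
$$\int\operatorname{tr}D\le\gamma\big(h(W^E)-h(W-W^E)\big)\le C\gamma X-c\gamma|W|_1.$$
On the other hand, $F=\int\operatorname{tr}D+T(W)$. By (7), for $L$ large enough,
$$F+\tau|W|_1\le C\gamma X.$$
Now (11) gives $\|W\|_2\le C\gamma X$. Then (10) gives $W=A+B+\sigma I$, with $\operatorname{rank}A_j\le k$ and
$$\|A\|_2\le C\gamma X,\qquad \|B\|_2\le C\gamma X/\sqrt q.$$

A sign matrix supported on $E$ has spectral norm at most $d$, so $|A^E|_1\le Cd\sqrt k\|A\|_2$. By Cauchy–Schwarz, $|B^E|_1\le C\sqrt{md}\|B\|_2$. Since $W$ is traceless, $|\sigma I|_1\le|A^E|_1+|B^E|_1$. Together these bounds give
$$X\le C\Big(\gamma d\sqrt k+\gamma\sqrt{md/q}\Big)X.$$
The choices of $k$, $q$ and $\gamma$, and the bound $d\le m^{1/8}$, yield
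$$\gamma d\sqrt k\le C\sqrt L\,m^{-1/48}\log^{3/2}m,\qquad \gamma^2md/q\le C/L.$$
Taking first $L$ and then $m$ large forces $X=0$, and hence $W=0$.

Thus $D$ is a scalar function times $I$. This function is nonnegative because $PDP\succeq0$, and its integral is nonpositive. Therefore $D=0$, which proves (a). ∎

### B. Failure

Let $k=\lceil\epsilon k_0/\log^5m\rceil$, with a small constant $\epsilon$, and assume $m-l\le k/2$. Then $m^{1/4}\le k\le m^{5/12}$. Put $P=P_k$ and $R=R_k$. Since $R\preceq R_{\lceil k_0\log^2m\rceil}$, Section IV applies with
$$\kappa=C\sqrt{k_0/m}\,\log^2m.$$
We write $P=OQO^T$ as there, with $Q$ Lipschitz as in Proposition 3.1(i).

*1) The perturbation.* By (3), there is a symmetric matrix $Z$, supported on $E$ and with zero diagonal, such that
$$h(\Sigma'+D)=h(\Sigma')+\operatorname{tr}(ZD)\tag{12}$$
for all $\Sigma'$ near $\Sigma$ and all small constant symmetric $D$ supported on $E$.

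Let $\mathcal W$ be the space of real symmetric matrices supported on $E$ and orthogonal to $I$ and $Z$. Its dimension is at least $md/4$. Let $\Pi_{\mathcal W}$ be the orthogonal projection onto it, and choose
$$D=\Pi_{\mathcal W}R=(R^\circ)^E-\operatorname{tr}(ZR)\,Z/\|Z\|_F^2.$$
The last term is omitted if $Z=0$. We shall show that $D$ is positive definite on every $\ker\Lambda(\vartheta)$.

*2) Its norm.* Since $d\le\tau^{-2}$, inequality (8) implies
$$w(B)\le C\|B\|_2\quad\text{for all $B$ supported on }E.\tag{13}$$
Following [16], call a unit vector *regular* if its nonzero entries have equal modulus. Let $x,x'$ be real regular vectors with supports of sizes $r\ge r'$. The symmetric part $B$ of $(xx'^T)^E$ satisfies
$$\|B\|_F^2\le d/r,\qquad T(B)=\frac mk\,x^T(R^\circ)^Ex'.$$
For each $r$ there are at most $r(2m)^{2r}$ such pairs. By (6) with $t=C\tau\sqrt r$, all of them satisfy $|T(B)|\le C\tau\sqrt d$, with probability $1-O(m^{-10})$.

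Decomposition into level sets writes any real unit vector as a positive combination of regular vectors, with coefficients summing to at most $C\sqrt{\log m}$. Also, (6) gives $|T(Z)|\le C\tau\|Z\|_F$. Hence, with probability $1-O(m^{-10})$,
$$\|D\|\le C\ell,\qquad \ell:=\frac km\,\tau\sqrt d\,\log m.\tag{14}$$

*3) Its compression.* For a fixed unit vector $x$, put $y=Ox$ and $f_x(O)=y^*Dy$. By (F3), the rotational average of $\Pi_{\mathcal W}$ on the traceless symmetric matrices is $\alpha$ times the identity, where
$$\alpha=\frac{\dim\mathcal W}{m(m+1)/2-1}\ge\frac{cd}m.$$
Consequently $\mathbb Ef_x=\alpha(y^*Ry-k/m)$. Note that $y^*Ry$ does not depend on $O$.

Take a $1/4$-net of the unit sphere of $\operatorname{ran}Q(\vartheta)$ at each grid frequency. These nets have at most $e^{Ck}$ points in total. Let $\mathcal G$ be the event that (13) and (14) hold and that $|Ox|_4\le Cm^{-1/4}$ at all these points. By (F1), the last bound fails at one point with probability at most $2e^{-c\sqrt m}$. Hence $\mathbb P(\mathcal G)=1-O(m^{-10})$.

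For $O,O'\in\mathcal G$ and a net point $x$, use primes for quantities evaluated at $O'$. Then
$$f_x(O)-f_x(O')=(y^*Dy-y'^*Dy')+\operatorname{tr}\big(Y(R-R')\big),\qquad Y=\Pi_{\mathcal W}\operatorname{Re}(y'y'^*).$$
The first term is at most $C\ell\|O-O'\|_F$ in modulus. Moreover $\|Y\|_F^2\le d|y'|_4^4\le Cd/m$. By (4) and (13), the second term is at most $C(k/m)\sqrt{d/\nu}\,\|O-O'\|_F$ in modulus. Thus $f_x$ is $C\ell$-Lipschitz on $\mathcal G$.

Extend $f_x$ from $\mathcal G$ with the same Lipschitz constant and the same bound $|f_x|\le\sqrt m$. This changes its mean by $O(m^{-9})$. Apply (F1) and a union bound over the nets. Since $f_x-\mathbb Ef_x$ is a Hermitian form in $x$, and $Q$ is Lipschitz, we obtain with probability $1-O(m^{-10})$ that
$$\big|y^*Dy-\alpha(y^*Ry-k/m)\big|\le C\ell\sqrt{k/m}\tag{15}$$
for every $\vartheta$ and every unit $y\in\operatorname{ran}P(\vartheta)$.

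*4) Conclusion.* We have $\ker\Lambda(\vartheta)\subset\operatorname{ran}P(\vartheta)$. By Proposition 3.2 and (15), every unit $y\in\ker\Lambda(\vartheta)$ satisfies
$$y^*Dy\ge(cd/m-C\ell)\sqrt{k/m}.$$
Using $k_0^{3/2}=d\sqrt m$, we compute
$$(\ell m/d)^2=\frac{k\kappa\log^3m}{d}\le \frac{Ck\log^5m}{k_0}\le C\epsilon.$$
For small $\epsilon$, the matrix $D$ is therefore positive definite on every $\ker\Lambda(\vartheta)$. By compactness, $\Lambda+tD\succ0$ on the whole circle for all small $t>0$.

Fix such a $t$, small enough for (12), and fix $\delta>0$ with $\Lambda+tD-\delta I\succ0$. Take any model sufficiently near $(\Sigma,\Lambda)$ and add $tD-\delta I$ to both components. The result is a model with the same likelihood, the same value of $h$, and a smaller trace penalty. Hence no such model minimizes (2), which proves (b). ∎

## VI. Conclusions

The order constraint in the estimator of [1] enlarges the class of recoverable models, even with unlimited data. For gaussian loadings the transition lies at $m-l=(md^2)^{1/3}$, up to logarithmic factors. For bounded degree, this includes models whose decomposition cannot be found by trace minimization at any prescribed single frequency.

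The result is asymptotic in $m$, with the order fixed and known. We have not determined the exact logarithmic factors, nor the number of observations needed near the threshold.

## Appendix

### A. Proofs of Propositions 2.1 and 2.2

*Proposition 2.1.* Let $(\tilde\Sigma,\tilde\Lambda)$ minimize (2); existence is shown in [1]. Put $x=\|\tilde\Sigma-\tilde\Lambda-\Phi^{-1}\|_2$.

The population version of the integral in (2) is convex and has a positive definite Hessian at its minimizer $\Phi^{-1}$. Its excess at $\tilde\Sigma-\tilde\Lambda$ is therefore at least $2\mu\min(x,x^2)$, for some $\mu>0$ depending on the model. Replacing $\Phi$ by $\hat\Phi$ changes this excess by at most $\varepsilon_Nx$, where $\varepsilon_N=O_P(N^{-1/2})$ is the error in the covariance lags.

When $\varepsilon_N\le\mu$, comparison with the true model gives
$$\mu\min(x,x^2)+\lambda_NJ_\gamma(\tilde\Sigma,\tilde\Lambda)\le\lambda_NJ_\gamma(\Sigma,\Lambda)+\varepsilon_N^2/(4\mu).$$
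Hence $x=o_P(1)$ and $J_\gamma(\tilde\Sigma,\tilde\Lambda)\le J_\gamma(\Sigma,\Lambda)+o_P(1)$. The trace penalty bounds $\tilde\Lambda$, so compactness and uniqueness give the claim. ∎

*Proposition 2.2.* Let $r_a$ be the Euclidean norm of the entries of $G$ attached to the $a$-th manifest variable, and put $r=\operatorname{diag}(r_a)$. Then $\Lambda=r\Lambda^\sharp r$, where $r$ has a density and is independent of $\Lambda^\sharp$.

Fix any $\vartheta$. Almost surely $\ker\Lambda^\sharp(\vartheta)$ has dimension $m-l$. Since $(m-l)^2<m$, some nonzero real diagonal $D^\sharp$, depending only on $\Lambda^\sharp$, has zero compression to this kernel. Then $rD^\sharp r$ has zero compression to $\ker\Lambda(\vartheta)$, and its trace $\sum_ar_a^2D^\sharp_{aa}$ is almost surely nonzero.

Choose its sign to make the trace negative, add a small positive multiple of $I$, and scale down. The resulting matrix $D$ has negative trace and satisfies $\Lambda+D\succ0$ near $\pm\vartheta$. For $n\ge1$, multiply it by an even continuous cutoff with values in $[0,1]$, supported there. ∎

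### B. Proof of Proposition 3.1

For a fixed complex matrix $A$, the variable $g(\vartheta)^*Ag(\vartheta')$ has mean $\omega\operatorname{tr}A$, where $|\omega|^2=\rho(\vartheta-\vartheta')$ and $\omega=1$ for $\vartheta=\vartheta'$. Its variance is at most $2\|A\|_F^2$. By the Hanson–Wright inequality [17], it lies within $C(\sqrt u\|A\|_F+u\|A\|)$ of its mean with probability at least $1-4e^{-u}$.

With probability $1-O(e^{-m})$, the matrix $[g_1\cdots g_m]$ and its derivative in $\vartheta$ have norm at most $C\sqrt m$ everywhere. We prove (i) and (ii) with probability $1-O(m^{-10})$.

*Part (i).* Let $H$ consist of the first $m-\lceil m^{1/4}\rceil$ columns of this matrix. At a fixed frequency, the squared distance of a column from the span of the others is $g^*Ag$, for an independent projector $A$ of rank at least $m^{1/4}$. It exceeds $1$ except with probability $Ce^{-cm^{1/4}}$.

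Hence $\sigma_{\min}(H)\ge m^{-1/2}$ on the grid, and $\sigma_{\min}(H)\ge m^{-1/2}/2$ everywhere. The claim follows from $\|\dot P_k\|\le2\|\dot H\|/\sigma_{\min}(H)$.

*Part (ii).* Fix $\vartheta,\vartheta'$, and use primes for evaluation at $\vartheta'$. Let $\mathcal F_k$ be generated by $g_1,\dots,g_{m-k}$. Write $P=P_k$, $g=g_{m-k+1}$ and $s_k=\operatorname{tr}(PP')\in[0,k]$. Since $P_{k-1}=P-Pgg^*P/(g^*Pg)$,
$$s_{k-1}-s_k=-\frac ba-\frac{b'}{a'}+\frac{|e|^2}{aa'},\tag{16}$$
where
$$a=g^*Pg,\quad a'=g'^*P'g',\quad b=g^*PP'Pg,\quad b'=g'^*P'PP'g',\quad e=g^*PP'g'.$$

Given $\mathcal F_k$, the vector $(a,a',b,b',e)/k$ has mean $(1,1,s_k/k,s_k/k,\omega s_k/k)$ and total variance at most $C/k$. The right side of (16) is a function of this vector, with bounded first and second derivatives within distance $1/2$ of the mean. It is always at most $2$ in modulus. Taylor's formula therefore gives
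$$s_{k-1}=\phi_k(s_k)+\zeta_k,\qquad \phi_k(s)=s-\frac{2s}k+\frac{\rho s^2}{k^2},$$
with $|\zeta_k|\le C$ and $|\mathbb E[\zeta_k|\mathcal F_k]|+\mathbb E[\zeta_k^2|\mathcal F_k]\le C/k$.

Put $\bar s_k=k^2/(\rho k+(1-\rho)m)\in[0,k]$. Its derivative in $k$ is $2\bar s_k/k-\rho\bar s_k^2/k^2$, and its second derivative lies in $[0,2/k]$. Hence $\bar s_{k-1}=\phi_k(\bar s_k)+O(1/k)$.

For $k\ge2$, the map $\phi_k$ is $1$-Lipschitz on $[0,k]$. Since $\mathbb E[e^{\pm\zeta_k}|\mathcal F_k]\le1+C/k$, it follows that
$$\mathbb E[\cosh(s_{k-1}-\bar s_{k-1})\,|\,\mathcal F_k]\le(1+C/k)\cosh(s_k-\bar s_k).$$
As $s_m=\bar s_m$, we get $\mathbb E\cosh(s_k-\bar s_k)\le m^C$. Markov's inequality proves (ii) on the grid, and (i) extends it to all frequencies.

*Part (iii).* Let $k\ge m^{1/3}\log^2m$. Put $v=P_kg/\|P_kg\|$ and $U_k=R_k-R_{k-1}=\int vv^*$. Apply Hanson–Wright on the grid and then use (i). With probability $1-O(m^{-10})$, we have $a,a'\ge k/2$ and $|e|\le2s_k+C\log^2m$ at all pairs of frequencies. By (ii), at circular distance $t$,
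$$|v(\vartheta)^*v(\vartheta')|\le C\min\Big\{1,\frac k{mt^2}\Big\}+\frac{C\log^2m}k.$$
The norm of $U_k$ equals that of the integral operator with kernel $v(\vartheta)^*v(\vartheta')$. The Schur test gives $\|U_k\|\le C_1\sqrt{k/m}$, for a constant $C_1\ge1$.

Let $\hat U_k=U_k$ when this bound holds, and $\hat U_k=0$ otherwise. Put $p_k=\mathbb P(\hat U_k\ne U_k|\mathcal F_k)$, so that $\mathbb Ep_k=O(m^{-10})$. Conditionally on $\mathcal F_k$, for a unit $x\in\operatorname{ran}P_k(\vartheta)$, Cauchy–Schwarz gives
$$\mathbb E|x^*v|^2\ge\frac{(\mathbb E|x^*g|^2)^2}{\mathbb E(a|x^*g|^2)}\ge\frac1{k+2\sqrt k}.$$
Since $\|U_k\|\le1$, we conclude that $\mathbb E[\hat U_k|\mathcal F_k]\succeq0.9R_k/k-p_kI$.

We now use the trace exponential method of [18] with a varying parameter. Put $\beta_k=\sqrt{m/k}/(10C_1)$ and $\beta=\beta_{k-1}$. Then $\beta\hat U_k\preceq0.2I$, so $e^{-\beta\hat U_k}\preceq I-0.9\beta\hat U_k$. By $R_{k-1}\preceq R_k-\hat U_k$ and the Golden–Thompson inequality,
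$$\begin{aligned}\mathbb E[\operatorname{tr}e^{\beta R_{k-1}}|\mathcal F_k]&\le\operatorname{tr}\big[e^{\beta R_k}\big((1+\beta p_k)I-0.8\beta R_k/k\big)\big]\\&\le e^{\beta p_k}\operatorname{tr}e^{\beta(1-0.8/k)R_k}\le e^{\beta p_k}\operatorname{tr}e^{\beta_kR_k}.\end{aligned}$$

Thus $\exp(-\sum_{i>k}\beta_{i-1}p_i)\operatorname{tr}e^{\beta_kR_k}$ is a nonnegative supermartingale as $k$ decreases, with initial value at most $2m$. With probability $1-O(m^{-2})$, it stays below $m^3$ and the sum in the exponent stays below $1$. On this event $\beta_k\|R_k\|\le C\log m$. ∎

### C. Proof of Proposition 3.2

Write $P=P_k$, and condition on it, assuming Proposition 3.1(i) and (ii) for this $k$. Fix a small constant $\eta>0$. By (ii), there is an arc around $\vartheta$, of normalized length $c_\eta\sqrt{k/m}$, on which
$$\operatorname{tr}\big(P(\vartheta)(I-P(\vartheta'))\big)\le\eta k.$$
Let $M$ be the average of $P(\vartheta)(I-P(\vartheta'))P(\vartheta)$ over this arc. Let $P^-$ be its spectral projector for the eigenvalues above $1/2$, and put $P^+=P(\vartheta)-P^-$. Then $\operatorname{rank}P^-\le2\eta k$, and for $x\in\operatorname{ran}P(\vartheta)$,
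$$x^*R_kx\ge c_\eta\sqrt{k/m}\;x^*(I-M)x\ge\tfrac12c_\eta\sqrt{k/m}\,\|P^+x\|^2.$$

Let $\Gamma$ have the rows $g_a^*$ with $m-k<a\le m-k+\lfloor k/2\rfloor$. These rows are independent of $P$, and they annihilate $\ker\Lambda$. For a fixed unit $x$, the variable $\|\Gamma(\vartheta)x\|^2$ is a sum of $\lfloor k/2\rfloor$ independent subexponential variables of mean one.

For $\eta$ small enough, Bernstein's inequality and $1/4$-nets give
$$\|\Gamma P\|\le C\sqrt k,\qquad \|\Gamma x\|\ge c\sqrt k\|x\|\quad(x\in\operatorname{ran}P^-),$$
except with probability $Ce^{-ck}$. In that case $c\sqrt k\|P^-x\|\le\|\Gamma Px\|+C\sqrt k\|P^+x\|$ for all $x\in\mathbb C^m$. Consequently,
$$c\|x\|^2\le\|(I-P)x\|^2+k^{-1}\|\Gamma Px\|^2+\sqrt{m/k}\;x^*PR_kPx.$$
A union bound gives this inequality on the grid. The Lipschitz bounds extend it to every frequency, with a smaller $c$. For $x\in\ker\Lambda(\vartheta)$, we have $Px=x$ and the first two terms vanish. ∎

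### D. Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Let $S=QSQ$ with $\|S\|\le1$, and put $V=O-O'$. From $O^TB_jO-O'^TB_jO'=V^TB_jO+O'^TB_jV$ we get
$$\big|\operatorname{tr}S(O^TB_jO-O'^TB_jO')\big|\le\|VQ\|_F\big(\|B_jOQ\|_F+\|B_{-j}O'Q\|_F\big).$$
Sum over $j$, integrate, and apply Cauchy–Schwarz with $\int\|VQ\|_F^2\le\kappa\|V\|_F^2$. This proves (4). For $T$, take $S=Q$.

We have $\mathbb Ew(B)^2=\|B\|_2^2$, and $w(B)$ is $C\sqrt{m/\nu}\|B\|_\infty$-Lipschitz in $O$. Hence (F1) gives (5).

For (6), extend $f$ from the set $\{w(B)\le K\|B\|_2\}$, keeping the Lipschitz constant supplied by (4) and the bound $|f|\le Cm^2\|B\|_2$. By (5), the mean changes by at most $Cm^2e^{-c\nu}\|B\|_2\le\tau\|B\|_2/2$. Now apply (F1). ∎

*Lemma 4.2.* The first claim follows from $\mathbb EP=(k/m)I$. For the others we may assume that $B$ is traceless and nonzero.

At a fixed frequency, let $v_1,\dots,v_k$ be an orthonormal basis of $\operatorname{ran}Q$, and put $M_{ab}=(m/k)v_a^*O^TBOv_b$. Applying (F2) to the entries, and then to a net of size $e^{Ck}$, gives
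$$(\mathbb E\|M\|_F^3)^{1/3}\le C\|B\|_2,\qquad(\mathbb E\|M\|^3)^{1/3}\le C\big(\|B\|_2/\sqrt k+\|B\|_\infty\big).\tag{17}$$
The integrand of $F_q$, including the factor $m/k$, is at most $\sqrt q\|M\|_F$. This proves the upper bound.

For $a\ne b$, the matrix $v_bv_a^*$ is traceless. Its symmetric and antisymmetric parts have squared norms $(1\pm|v_a^Tv_b|^2)/2$. By (F3),
$$\mathbb E|M_{ab}|^2\ge\frac{1-|v_a^Tv_b|^2}{2k^2}\,\|B(\vartheta)\|_F^2.$$
Since $\sum_b|v_a^Tv_b|^2\le1$, the variable $X=\|M^\circ\|_F^2$ satisfies $\mathbb E\int X\ge c\|B\|_2^2$.

Put $Y=\|M^\circ\|+\|M^\circ\|_F/\sqrt q$. The test matrix $M^\circ/Y$ shows that $F_q(B)\ge\int X/Y$, with $0/0=0$. If $B$ is $q$-flat, (17) gives $\mathbb E\int Y^3\le Cq^{-3/2}\|B\|_2^3$. By Cauchy–Schwarz and $X\le qY^2$,
$$\mathbb EF_q(B)\ge\frac{(\mathbb E\int X)^2}{q\,\mathbb E\int Y^3}\ge c\sqrt q\,\|B\|_2.\qquad∎$$

### E. Proof of Lemma 4.3

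For (7), apply (5) and (6), with $t=C\tau$, to each of the $O(m^2)$ coordinate directions.

Put $t_0=\lceil\tau^{-2}\rceil$. For a unit vector $x$, the function $\|x\|_R$ of $O$ has mean at most $1$ and Lipschitz constant at most $\sqrt{m/\nu}$. The $t_0$-sparse coordinate subspaces have $1/2$-nets of their unit spheres of total size $e^{C\nu}$. By (F1), $\|x\|_R\le C\|x\|$ for all $t_0$-sparse $x$, except with probability $2e^{-\nu}$. The splitting (1) gives (8).

By (1) again, (9) follows once we show that $F_q(B)\le C\sqrt q\|B\|_2$ for all $B$ with at most $qt_0$ nonzero coordinates. Call an index $a$ *heavy* if the $a$-th rows of the $B_j$ contain more than $t_0$ nonzero entries in total. There are at most $2q$ heavy indices. Write $B=B'+B''$, where $B'$ contains the heavy rows and columns.

The part $B'$ is a sum of at most $Cq$ terms $e^{-ij\vartheta}e_ax^T$ or $e^{-ij\vartheta}xe_a^T$, which use disjoint sets of coefficient entries. Each term contributes at most $\|e_a\|_R\|x\|_R$ to $F_q$. By (8),
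$$F_q(B')\le C(\sqrt q\|B\|_2+\tau|B|_1)\le C\sqrt q\|B\|_2.$$

The part $B''$ lies in one of at most $e^{Cq\nu}$ coordinate subspaces of dimension at most $qt_0$, in which all coefficient rows are $t_0$-sparse. On these subspaces, (8) gives $w\le C\|\cdot\|_2$. Apply Lemma 4.2 and (6), with $t$ a large multiple of $\sqrt q$, to $1/2$-nets of their unit spheres. A union bound gives $F_q(B'')\le C\sqrt q\|B''\|_2$ throughout. ∎

### F. Proof of Proposition 4.1

*Step 1: discretization.* Normalize $|D|_1=1$, and put $t=\lfloor\epsilon q\tau^{-2}\rfloor$ for a small constant $\epsilon$. Keep the $t$ largest coordinates of $D$ and round them toward zero to multiples of $m^{-3}$. Since $t\le m^2$, the result $D'$ satisfies
$$|D-D'|_1\le1,\qquad \|D'\|_2\le\|D\|_2\le1,\qquad \|D-D'\|_2\le C/\sqrt t.\tag{18}$$
It belongs to a deterministic set of at most $e^{C\epsilon q\nu}$ elements.

*Step 2: deflation.* Fix $D'$ in this set. For a real orthogonal projector $\Pi$, put
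$$B=\Pi(D'-\sigma I)\Pi,\qquad \sigma=\operatorname{tr}(\Pi D')/\operatorname{tr}\Pi.$$
Then $B$ is traceless. Start with $\Pi=I$. If $B$ is not $q$-flat, choose $j$ and a real unit $x\in\operatorname{ran}\Pi$ with $\|B_jx\|=\|B\|_\infty$, and replace $\Pi$ by $\Pi-xx^T$. This multiplies $\|B\|_2^2$ by at most $1-1/q$.

Stop when $B$ is $q$-flat, or after $r=\lceil20q\log m\rceil\le k/2$ steps. In the latter case $\|B\|_2\le m^{-10}$. The remainder $A=D'-\sigma I-B$ satisfies
$$\operatorname{rank}A_j\le2r\le k,\qquad \|A\|_2\le\|D'-\sigma I\|_2\le3\|D'\|_2.$$
For $q=1$ no step is taken, and $A=0$. None of these choices depends on $O$.

*Step 3: the flat part.* Suppose that $B\ne0$ is $q$-flat. At each frequency, $\operatorname{ran}P\cap\operatorname{ran}\Pi$ has dimension at least $k/2$. Choose measurably a projector $\tilde P$ of rank $\lceil k/2\rceil$ with range in this intersection. Then $\|\int\tilde P\|\le\kappa$.

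Let $O'$ be an independent Haar rotation of the real range of $\Pi$, extended by the identity. The family $O'PO'^T$ has the same law as $P$ and dominates $O'\tilde PO'^T$. Every traceless $S$ supported on the latter projector satisfies $\operatorname{tr}(SD')=\operatorname{tr}(SB)$.

Condition on $O$, and apply (5), (6) and Lemma 4.2 within $\operatorname{ran}\Pi$, with $\tilde P$ in place of $Q$. The dimension, the rank and $\nu$ change by factors of at most two. We obtain
$$\mathbb P\big(F_q(D')<c\sqrt q\|B\|_2\big)\le4e^{-cq\nu}.$$

*Step 4: conclusion.* Choose $\epsilon$ small enough for a union bound over all $D'$. Whichever way the deflation stopped, we then have
$$\sqrt q\|B\|_2\le C(F_q(D')+\tau).$$
By (18) and (9),
$$\sqrt q\|D-D'\|_2+F_q(D-D')\le C\tau.$$
Replacing $B$ by $B+D-D'$ proves (10). For $q=1$ we have $D^\circ=B^\circ$, which gives (11). ∎
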